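# Receptive Field, Not Invisibility, Sets the Worst-Case Cost of Watermark Removal for Stationary Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The regeneration attack of Zhao et al. is certified against watermarks of small total $\ell_2$ norm. At a fixed PSNR this norm grows with the resolution, and the certificate becomes empty. We determine what happens instead, in mean squared error, as the number of pixels $n$ grows.

Suppose that images come from a shift-equivariant generator driven by i.i.d. noise. Suppose also that the detector is a secret function of the histogram of $r\times r$ patches, such as a convolutional network with global pooling. If $(\log n)/r^2\to R$, then the distortion needed to remove all distribution-preserving watermarks is exactly $D(R)$, the distortion–rate function of the source. One polynomial-time attack, with no key and no detector queries, comes within any fixed margin of this value and leaves every such detector with zero advantage. Conversely, for any smaller budget, a watermark of vanishing distortion survives all attacks with probability arbitrarily close to one.

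If the detector may use pixel positions, the defender needs no image model. For any fixed PSNR and attack budget, we give one efficient watermark that is robust on every finite-alphabet stationary ergodic source whose zero-rate distortion exceeds the budget. This holds even against an unbounded attacker who knows the source. Both watermarks use a fresh key for each image.

## 1 Introduction

Watermarks are a leading tool for tracing generated images, and they are useful only if erasing them is costly. Zhao et al. [1] asked whether invisibility forces a watermark to be fragile. They showed that Gaussian noise of level $\sigma$, followed by denoising, hides any perturbation whose $\ell_2$ norm $\Delta$ is small compared with $\sigma$. They therefore recommended semantic watermarks, whose $\ell_2$ norm is large.

A watermark with a fixed PSNR, however, has $\Delta\asymp\sqrt n$. In pixel space, the certificate then requires noise of order $\sqrt n$ in every pixel. Better analysis alone cannot repair this, because memoryless sources are known to carry robust watermarks at a fixed PSNR [5, 6]. Any removal theorem in this regime must use some other property of the watermark. This leads to our question:

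> *If invisibility does not make a watermark removable, what does, and what does removal cost?*

We show that the detector's receptive field is such a property, and we compute the cost. Decoders in the style of HiDDeN [13] apply a network to each patch and pool the results. Whatever their weights, they see only the histogram of patches. Our attack compresses the image under the constraint that this histogram equal a value chosen before the image is read. The content is retained in the arrangement of the patches, which the detector cannot see.

An image has about $n$ patches of $r^2$ pixels. Patches can be rearranged freely when fewer than $n$ distinct ones are in use, which permits a rate of $(\log n)/r^2$ nats per pixel. We prove that this count gives the exact answer, although the patches overlap and the pixels are dependent.

We make the following contributions.

- **Perfect removal.** For stationary generated sources, a polynomial-time attack makes the verdict of every local detector independent of the input. Its root-mean-square distortion is asymptotically at most $\sqrt{D(R)}+\varepsilon$ plus that of the watermark. The last term disappears for distribution-preserving watermarks, including semantic ones (Theorem 4.1).
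- **A matching watermark.** On the same sources, a watermark with vanishing distortion and a local detector withstands any given budget below $D(R)$. If the generator has finite range, it changes only $O(\log n)$ pixels (Theorem 4.3).
- **Robustness without a correct model.** With a position-dependent detector, we certify robustness at finite size unless the true distribution compresses the image substantially better than the defender's model (Theorem 5.1). This yields a model-free watermark for finite-alphabet stationary ergodic sources (Theorem 5.2).

## 2 Related Work and Background

### 2.1 Related Work

**Provable removal.** The bounds of [1] and of Saberi et al. [2] deteriorate with the total size of the perturbation. The random-walk attack of Zhang et al. [3] assumes quality and perturbation oracles with a mixing property, and need not stay close to its input. Francati et al. [4] bound the fraction of symbol changes that a watermark can tolerate. Our attack restricts the detector. In return, its removal guarantee is exact and does not depend on the size of the watermark.

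**Provable robustness.** The classical watermarking games treat memoryless or Gaussian hosts [5, 6, 7]. Merhav and Sabbag [8] limit the detector to empirical statistics, but those statistics pair each pixel with the watermark symbol at its position. Recent work gives capacities under Gaussian regeneration [9], payload rates for stationary ergodic processes [10], and robustness to perturbations of a diffusion latent [11, 12]. Our guarantees concern arbitrary pixel-space attacks on dependent sources. We know of no earlier formula for removal cost in terms of receptive field.

**Borrowed ideas.** Lemma B.1 is a form of the known extremality, or blowing-up, property of factors of i.i.d. processes [15, 16]. Logarithmic window sizes are familiar from process estimation [17], shotgun assembly [18] and lossy pattern matching [19]. Our rounding follows Beck and Fiala [20]. Histogram matching and sampling from an image's own patches come from texture synthesis [21, 22]. Section 5 combines a spread-spectrum detector [23] with distribution-preserving keyed sampling, as used for text [24].

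### 2.2 Problem Setup

An image is an $m\times m$ array with entries in $[0,1]$, and $n=m^2$. For arrays of equal shape, $\langle x,y\rangle$ is the *average* of $x_uy_u$, and $\|x\|^2=\langle x,x\rangle$. Thus $\|x-y\|^2$ is the mean squared error, and the budget of [1] is $\Delta=\sqrt n\,\|x_w-x\|$. Logarithms are natural. Running times refer to finite-precision inputs.

**Definition 2.1 (Watermark).** A scheme draws a key $\kappa$ independently of the image $X$ and produces $X_w=\mathsf{Watermark}(X,\kappa)$, possibly with private randomness. Its detector $\mathsf{Detect}(y,\kappa)\in\{0,1\}$ does not see $X$. Its *false positive rate* is $\sup_y\Pr_\kappa[\mathsf{Detect}(y,\kappa)=1]$. It is *distribution-preserving* if $X_w$ has the same law as $X$.

**Definition 2.2 (Local detector).** For $r\le m$, let $\mathrm{Hist}_r(y)$ be the multiset of all overlapping $r\times r$ patches of $y$. A detector is *$r$-local* if it is a function of $\kappa$ and $\mathrm{Hist}_r(y)$.

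The length of the key and the complexity of this function are unrestricted.

**Definition 2.3 (Generated source).** Let $(Z_u)_{u\in\mathbb Z^2}$ be i.i.d. random vectors and let $g$ be a measurable map into $[0,1]$. The law $\mu$ of the field $X_u=g((Z_{u+v})_{v\in\mathbb Z^2})$ is a *generated source*. It has *finite range* if $g$ depends on finitely many coordinates.

No smoothness or mixing rate is assumed. For any stationary source, $\mu_m$ denotes the law of an $m\times m$ crop.

**Definition 2.4 (Distortion–rate function).** For $0<R<\infty$, let
$$D(R)=\inf\Big\{\mathbb E_{X\sim\mu_b}\min_{c\in\mathcal C}\|X-c\|^2:\ b\ge1,\ \mathcal C\subset[0,1]^{b\times b},\ |\mathcal C|\le e^{Rb^2}\Big\}.$$
Set $D(0)=\operatorname{Var}(X_0)$ and $D(\infty)=0$.

This is the least error of block compression at $R$ nats per pixel. For generated sources it is continuous on $[0,\infty]$ (Lemma B.2).

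**Adversary's capabilities.** An attack maps $X_w$ to $\hat X$ using independent randomness. It may depend on the source and the scheme. It sees neither $X$ nor $\kappa$, and it cannot query the detector. Our robustness results allow it unlimited computation.

**Adversary's objective.** The *evasion probability at distortion $D$* is the supremum, over attacks, of
$$\Pr\big[\|\hat X-X_w\|^2\le D\ \text{ and }\ \mathsf{Detect}(\hat X,\kappa)=0\big].$$

## 3 The Proposed Histogram-Pinning Attack

The attack takes a target histogram from one generated image. It compresses its input so as to nearly meet that target, and then cancels the remaining discrepancy exactly. Its parameters are $r$, a margin $\varepsilon$, and a constant-size codebook $\mathcal C$ of $b\times b$ blocks.

**Layout.** Put $k=b\lceil r/(b\varepsilon^2)\rceil$ and $M=(k+r)^2$. Reserve a strip of $\lceil\varepsilon^2m\rceil$ rows. Fill the rest with a grid of $k\times k$ *tiles*, separated from one another, the strip and the border by corridors of width $r$. A *mosaic* is a $k\times k$ array made of $(k/b)^2$ codewords. Let $\mathcal S$ be the set of images with a mosaic on every tile and zeros elsewhere. Let $q(x)$ be a nearest point of $\mathcal S$ to $x$.

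**Patch counts.** Place a finite array $z$ on an infinite background of zeros. For each nonzero $r\times r$ pattern $p$, let $N_p(z)$ count the windows equal to $p$, and let $N(z)$ be the vector of these counts. This vector is additive over pieces separated by $r$ zeros. Let $\mathcal P$ be the set of patterns with $N_p(a)>0$ for some mosaic $a$.

**Constrained compression.** Write $y_i$ for the restriction of the input to tile $i$. For a target $t$, consider the following linear program, in which $a$ ranges over mosaics:
$$\min_{\lambda\ge0}\sum_{i,a}\lambda_{ia}\|y_i-a\|^2\quad\text{subject to}\quad\sum_a\lambda_{ia}=1\ \ \forall i,\qquad\sum_{i,a}\lambda_{ia}N_p(a)=t_p\ \ \forall p\in\mathcal P.\tag{1}$$

**Exact correction.** Inserting a missing patch also creates the other patches that overlap it. We cancel these by inclusion–exclusion. Let $p^{\downarrow}$, $p^{\rightarrow}$ and $p^{\searrow}$ be $p$ with its last row, its last column, and both set to zero, respectively.

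> **Algorithm 1: Histogram pinning**
>
> **Input:** an image $y$ and an independent generated image $X'\sim\mu_m$.
>
> 1. Set $t=N(q(X'))$.
> 2. Solve (1) and round the solution to $z\in\mathcal S$, without increasing the cost, so that $d_p:=t_p-N_p(z)$ satisfies $|d_p|\le2M$ (Lemma B.4).
> 3. For each $p\in\mathcal P$, write into the strip $2M+d_p$ copies of each of $p,p^{\searrow}$ and $2M-d_p$ copies of each of $p^{\downarrow},p^{\rightarrow}$. Keep the copies $r$ pixels from one another and from the border.
> 4. Return the resulting image $\mathsf{Attack}(y)$.

## 4 Theoretical Analysis

In this section, $\mu$ is a generated source and $r=r(m)\le m$ satisfies
$$\frac{\log n}{r^2}\longrightarrow R\in[0,\infty].$$
Appendix B contains the proofs.

### 4.1 Certified Removal and Utility

**Theorem 4.1 (Perfect removal).** *For every $\varepsilon>0$ there is an attack that runs in time polynomial in $n$, uses one sample $X'\sim\mu_m$ as its only randomness, and satisfies the following for all large $m$.*

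1. *For every value of $X'$, the histogram $\mathrm{Hist}_r(\mathsf{Attack}(y))$ is the same for all images $y$.*
2. *If $X\sim\mu_m$ and $Y$ is any random image, with $(X,Y)$ independent of $X'$, then*
$$\big(\mathbb E\|\mathsf{Attack}(Y)-Y\|^2\big)^{1/2}\le\sqrt{D(R)}+\big(\mathbb E\|Y-X\|^2\big)^{1/2}+\varepsilon.$$

By part 1, every $r$-local detector gives the same verdict on the attacked watermarked image as on the attacked original. In the terminology of [1], the trade-off function against these detectors is $f(\epsilon_1)=1-\epsilon_1$. The verdict is also that on $\mathsf{Attack}(0)$, an image independent of the key. Hence the detection probability is at most the false positive rate.

For a distribution-preserving watermark, part 2 applies with both $X$ and $Y$ equal to the watermarked image. Its distance from the original then plays no role.

A related argument covers detectors of any receptive field that are built on a short public feature vector, as in SSL watermarking [14] at finite precision.

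**Proposition 4.2 (Public features).** *Suppose that pixels lie in a finite set $A$. Let $T$ be a map on $A^n$ that is known to the attacker and takes $e^{o(n)}$ values. Let the attack return the image in $A^n$ nearest to $Y$ among those with $T$ equal to $T(X')$. Then every detector that depends only on the key and $T$ responds exactly as on a fresh clean image. For $(X,Y)$ as above, the root-mean-square distortion is at most $(\mathbb E\|Y-X\|^2)^{1/2}+o(1)$.*

We do not claim that this second attack is efficient.

### 4.2 A Matching Watermark

**Theorem 4.3 (Optimality).** *Let $0\le D<D(R)$ and $\beta>0$. There is a distribution-preserving scheme with an $r$-local detector such that:*

1. *$\mathbb E\|X_w-X\|^2\to0$;*
2. *its false positive rate is $n^{-\Omega(1)}$;*
3. *its evasion probability at distortion $D$ is at most $\beta$ for all large $m$.*

*If the source has finite range, $X_w$ and $X$ differ in $O(\log n)$ pixels.*

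The scheme hides a few secret generated patches at random locations. Each is distinctive enough to be recognized among $n$ windows after the attack, and the attacker has no information about where they are.

To combine the two theorems, consider a class of schemes with vanishing false positive rates. Its *removal cost* is the infimum of those $D$ for which one sequence of attacks achieves, against every scheme in the class, a vanishing detection probability and $\limsup\mathbb E\|\hat X-X_w\|^2\le D$.

**Corollary 4.4 (Exact cost).** *Among schemes with $r$-local detectors and vanishing false positive rates, each of the following classes has removal cost exactly $D(R)$: the distribution-preserving schemes, the schemes with $\mathbb E\|X_w-X\|^2\to0$, and the schemes with both properties.*

| Receptive field | Removal cost |
|---|---|
| $r^2\ll\log n$ | $0$ |
| $r^2\sim(\log n)/R$ | $D(R)$, the error of optimal compression at rate $R$ |
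| $r^2\gg\log n$ | $\operatorname{Var}(X_0)$, the error of a flat grey image |

In this model, allowing a distribution-preserving watermark to change the image visibly does not increase the distortion that it can survive.

## 5 Defense with Position-Dependent Detectors

The watermark of Theorem 4.3 uses the exact generator. A defender who marks photographs has no exact model, and the attacker may have a better one. We now remove this requirement. Pixels lie in a finite set $A\subset[0,1]$ with $|A|\ge2$.

### 5.1 A Certificate for Imperfect Models

Let $Q$ be any distribution on $A^n$, regarded as the defender's model. Fix $\eta,\gamma\in(0,1]$ and a divisor $k$ of $m$. Split the image into $L=n/k^2$ square *cells* of side $k$.

**Key.** A mask $B$ contains each cell independently with probability $\eta$. Each cell $c$ also receives a uniform pixel $u_c\in c$ and a uniform sign $s_c$, all independently.

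**Embedding.** Erase the cells in $B$ and refill them in raster order. Let $Q_c$ be the conditional law of cell $c$ under $Q$, given the cells currently present, and let $a_c$ be its mean. Draw the new content $v$ with probability
$$Q_c(v)\,\big(1+s_c(v-a_c)_{u_c}\big).$$
These weights are nonnegative and sum to one. Record
$$e_c=(X_w)_c-a_c,\qquad V=\frac1{\eta L}\sum_{c\in B}\|e_c\|^2.$$
If $Q(X)=0$, leave the image unchanged and set $V=0$.

**Detection.** Accept $y$ if $\sum_{c\in B}s_cy_{u_c}\ge\gamma\eta L$.

**Theorem 5.1 (Certified robustness).** *Put $\theta=\gamma^2\eta/(8k^2)$. The false positive rate is at most $e^{-2\theta n}$. Except with probability $e^{-\eta L/3}$, at most $2\eta n$ pixels change. For every distribution $P$ of $X$ on $A^n$ and every attack,*
$$\Pr\big[\|\hat X-X_w\|^2\le V-8\gamma,\ \mathsf{Detect}(\hat X,\kappa)=0\big]\le4e^{-\theta n}+P\{x:P(x)>e^{\theta n}Q(x)\}.$$

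The embedder observes $V$, so each image comes with its own certified distortion. The last term is the probability that the true distribution compresses the image by more than $\theta$ nats per pixel beyond the defender's model. No stationarity is assumed.

### 5.2 A Model-Free Watermark

For a stationary source, define the *zero-rate distortion*
$$v(\mu)=\lim_{\delta\downarrow0}\ \limsup_{\ell\to\infty}\ \inf\big\{\mathbb E\|X-\mathbb E[X|U]\|^2:\ X\sim\mu_\ell,\ I(X;U)\le\delta\ell^2\big\},$$
where $U$ is finite-valued. Fano's inequality, applied to each pixel, shows that $v(\mu)>0$ whenever $\mu$ has positive entropy per pixel. For generated sources, $v(\mu)=\operatorname{Var}(X_0)$ (Lemma B.2).

**Theorem 5.2 (Universal robustness).** *Fix $A$, $\eta\in(0,1]$ and $D>0$, and let $m$ run through powers of two. There is a polynomial-time scheme, depending only on $(A,\eta,D)$, such that:*

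1. *it changes at most $2\eta n$ pixels with probability tending to one;*
2. *its false positive rate is $\exp(-\Omega(n/\log^2n))$;*
3. *for every stationary ergodic source $\mu$ on $A^{\mathbb Z^2}$ with $v(\mu)>D$, its evasion probability at distortion $D$ tends to zero.*

The threshold $v(\mu)$ does not depend on $\eta$. At any fixed PSNR and sufficiently high resolution, a defender with no generative model therefore withstands an attacker with a perfect one, up to that threshold.

## 6 Conclusion

For stationary generated sources, the asymptotic cost of removing all distribution-preserving watermarks with $r$-local detectors is the cost of compression at rate $(\log n)/r^2$. The cost is unchanged if the watermarks are required to have vanishing distortion. With position-dependent detectors, robust watermarks exist at every fixed PSNR on all finite-alphabet stationary ergodic sources of positive entropy. These results suggest assessing a watermark by what its detector can observe, rather than by its visibility alone.

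## Appendix A. Additional Discussion in FAQ Style

**What do the results say at practical resolutions?** Apart from Theorem 5.1, they are asymptotic, and we report no experiments. For orientation, $n=2^{20}$ and $r=8$ correspond to about $0.31$ bits per pixel, but the lower-order terms are large at that size. The exponent in the running time of Algorithm 1 also grows as $\varepsilon$ decreases. For deep secret networks with $r^2\gg\log n$, Theorem 4.3 shows that locality alone gives no useful universal attack.

**Does the attacked image look natural?** We bound only its mean squared error. A forensic classifier could recognize the corridors and the strip, and avoiding this is a separate goal [25]. Likewise, our watermarks are invisible in the $\ell_2$ sense of [1]. They may change a small fraction of the pixels substantially.

**Can a key be reused?** Our robustness proofs assume one image per key. A detector that tests $J$ independent keys multiplies its false positive rate by at most $J$. Theorem 5.2 therefore supports $\exp(o(n/\log^2n))$ images, each with its own key. The removal theorem holds however keys are managed.

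## Appendix B. Proofs of Technical Results

### B.1 Generated Sources

Let $W_2$ be the quadratic Wasserstein distance for $\|\cdot\|$. Let $g_w$ be the conditional expectation of $g$ given the coordinates with $|v|_\infty\le w$, and put $\rho_w=\mathbb E(g-g_w)^2$. Martingale convergence gives $\rho_w\to0$.

We use Marton's inequality [15]. If $\pi$ is a product measure on $j$ coordinates, then any measure $\nu$ can be coupled with $\pi$ so that the expected number of differing coordinates is at most $\sqrt{j\,\mathrm{KL}(\nu\|\pi)/2}$.

**Lemma B.1.** *For a generated source and $\varepsilon>0$, there is $\delta>0$ with the following property. For every $m$, if $X\sim\mu_m$ and $U$ is finite-valued with $I(X;U)\le\delta m^2$, then*
$$\sum_u\Pr[U=u]\,W_2^2\big(\mathrm{Law}(X\mid U=u),\mu_m\big)\le\varepsilon.$$

*Proof.* Realize $U$ as conditionally independent of $Z$ given $X$. The image produced by $g_w$ depends on a box of at most $(2w+1)^2m^2$ latent coordinates. By data processing, their mutual information with $U$ is at most $\delta m^2$.

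Apply Marton's inequality conditionally on $U$, and then Jensen's inequality. The conditional and unconditional latent boxes can be coupled to differ, on average, in at most $(2w+1)m^2\sqrt{\delta/2}$ coordinates. Each coordinate affects at most $(2w+1)^2$ pixels under $g_w$. By the triangle and Minkowski inequalities, the square root of the sum in the lemma is at most
$$2\sqrt{\rho_w}+\big((2w+1)^3\sqrt{\delta/2}\big)^{1/2}.$$
Choose $w$ large and then $\delta$ small. ∎

**Lemma B.2.** *For a generated source, $D(\cdot)$ is continuous on $[0,\infty]$, and $v(\mu)=\operatorname{Var}(X_0)$.*

*Proof.* Two codebooks can be brought to a common block size by taking products. They can then be used on any chosen proportions of the blocks of a larger square. Thus the nonincreasing function $D$ is convex, and hence continuous, on $(0,\infty)$. Scalar quantization gives continuity at $\infty$.

Now let $U$ be as in Lemma B.1, and let $f(U)$ be any predictor of $X$. A fixed array has root-mean-square distance at least $\sqrt{\operatorname{Var}(X_0)}$ from a sample of $\mu_m$. The couplings in the lemma therefore give
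$$\big(\mathbb E\|X-f(U)\|^2\big)^{1/2}\ge\sqrt{\operatorname{Var}(X_0)}-\sqrt\varepsilon.$$
The constant predictor attains the variance, so $v(\mu)=\operatorname{Var}(X_0)$. Taking $U$ to be the nearest codeword gives continuity at $0$. ∎

**Lemma B.3 (Pinning).** *Let $\mathcal S$ be a finite set of images with nearest-point map $q$, and let $T$ take $e^{o(n)}$ values on $\mathcal S$. Put $\mathcal S_t=\{z\in\mathcal S:T(z)=t\}$. For independent samples $X,X'$ of a generated source and $t=T(q(X'))$,*
$$\big(\mathbb E\operatorname{dist}(X,\mathcal S_t)^2\big)^{1/2}\le\big(\mathbb E\operatorname{dist}(X,\mathcal S)^2\big)^{1/2}+o(1).$$

*Proof.* The variable $U=T(q(X))$ has entropy $o(n)$. Given $U=u$, the image lies in $F_u=\{x:T(q(x))=u\}$. Hence, for each fixed $u$ of positive probability,
$$\mathbb E\operatorname{dist}(X,F_u)^2\le W_2^2\big(\mathrm{Law}(X\mid U=u),\mu_m\big).$$
The target $t$ has the law of $U$ and is independent of $X$. Lemma B.1 thus gives $\mathbb E\operatorname{dist}(X,F_t)^2\to0$. For any $\tilde x\in F_t$, we have $q(\tilde x)\in\mathcal S_t$ and
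$$\|X-q(\tilde x)\|\le\|X-\tilde x\|+\operatorname{dist}(\tilde x,\mathcal S)\le2\|X-\tilde x\|+\operatorname{dist}(X,\mathcal S).$$
Take the infimum over $\tilde x$ and apply Minkowski's inequality. ∎

*Proof of Proposition 4.2.* Apply Lemma B.3 with $\mathcal S=A^n$, and use $\operatorname{dist}(Y,\mathcal S_t)\le\|Y-X\|+\operatorname{dist}(X,\mathcal S_t)$. ∎

### B.2 Proof of Theorem 4.1

**Lemma B.4 (Rounding).** *Suppose that (1) is feasible. In time polynomial in its size, one can find $z\in\mathcal S$ whose cost is at most the optimum and which satisfies $|N_p(z)-t_p|\le2M$ for all $p\in\mathcal P$.*

*Proof.* Compute an optimal vertex, and permanently freeze the variables that equal $0$ or $1$. Let $F$ be the set of remaining variables. If $F$ is nonempty, delete a remaining pattern constraint for which
$$\sum_{(i,a)\in F}N_p(a)\le2M,$$
and repeat.

To see that such a constraint exists, suppose that it does not. Since $\sum_pN_p(a)\le M$ for every mosaic, fewer than $|F|/2$ pattern constraints remain. A tile with one fractional variable has at least two, so at most $|F|/2$ tile constraints involve $F$. Fewer than $|F|$ equations then constrain these variables, which is impossible at a vertex.

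The procedure ends after at most $|\mathcal P|$ deletions. Each solution is feasible for the next program, so the cost never increases. A constraint holds exactly when it is deleted. Afterwards only the variables then in $F$ change, each by at most one, so its final error is at most $2M$. ∎

**Lemma B.5 (Correction identity).** *Put $\partial p=N(p)-N(p^{\downarrow})-N(p^{\rightarrow})+N(p^{\searrow})$. Every finitely supported array $z$ satisfies*
$$N(z)=\sum_pN_p(z)\,\partial p.$$

*Proof.* All arrays involved take values in one finite set containing $0$. A *motif* assigns nonzero values from this set to a nonempty collection of positions that fits in an $r\times r$ square. Let $C_\pi(z)$ be the number of translates of a motif $\pi$ that occur in $z$.

The indicator that a window equals a given nonzero pattern is a product of pixel indicators. Substitute $\mathbf 1[z_u=0]=1-\sum_{a\ne0}\mathbf 1[z_u=a]$, expand, and sum over windows. This expresses each coordinate of $N$ as a fixed linear combination of motif counts. It therefore suffices to prove
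$$C_\pi(z)=\sum_pN_p(z)\big[C_\pi(p)-C_\pi(p^{\downarrow})-C_\pi(p^{\rightarrow})+C_\pi(p^{\searrow})\big].$$
The bracket counts the occurrences of $\pi$ in $p$ that meet both the last row and the last column. Each occurrence in $z$ lies in exactly one window whose last row and last column it meets. ∎

*Proof of Theorem 4.1.* If $R=0$, return the constant image with value $\mathbb EX_0$. Both claims are immediate.

Let $R>0$, and assume $\varepsilon<1/4$. By Lemma B.2, choose $0<R'<R$ with $\sqrt{D(R')}\le\sqrt{D(R)}+\varepsilon$. Choose a codebook with rational entries, size at most $e^{R'b^2}$ and error at most $D(R')+\varepsilon^2$. Run Algorithm 1.

*Size.* We have $r,k=O(\sqrt{\log n})$. There are at most $e^{R'k^2}=n^{O(1)}$ mosaics, so (1) has polynomial size. It is feasible because $q(X')$ gives a solution.

A window has at most $M$ positions relative to a mosaic, and it meets at most $(r/b+2)^2$ codewords. Therefore
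$$|\mathcal P|\le Me^{R'(r+2b)^2}=n^{1-\Omega(1)}.\tag{2}$$
Indeed, $R'(r+2b)^2/\log n\to R'/R<1$, where the limit is zero if $R=\infty$. Step 3 writes $8M|\mathcal P|$ patches. With their spacing they occupy $O(Mr^2|\mathcal P|)=o(n)$ pixels, so they fit in the strip.

*Removal.* Let $\hat x$ be the output, and put
$$\Gamma=2M\sum_{p\in\mathcal P}\big[N(p)+N(p^{\downarrow})+N(p^{\rightarrow})+N(p^{\searrow})\big].$$
The vector $N(z)$ is supported on $\mathcal P$. Additivity and Lemma B.5 give
$$N(\hat x)=N(z)+\sum_{p\in\mathcal P}\big(t_p-N_p(z)\big)\partial p+\Gamma=\sum_{p\in\mathcal P}t_p\,\partial p+\Gamma.$$
This does not depend on $y$. The output has a zero border of width $r$, so all nonzero windows lie inside it. Thus $N(\hat x)$ determines $\mathrm{Hist}_r(\hat x)$, which proves part 1.

*Utility.* The fraction of pixels outside the tiles is at most $\varepsilon^2+2r/k+o(1)\le4\varepsilon^2$. By stationarity,
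$$\mathbb E\operatorname{dist}(X,\mathcal S)^2\le D(R')+5\varepsilon^2.$$
By (2), the map $T=N$ takes at most $(n+1)^{|\mathcal P|}=e^{o(n)}$ values on $\mathcal S$. Lemma B.3 then gives, for large $m$,
$$\big(\mathbb E\operatorname{dist}(X,\mathcal S_t)^2\big)^{1/2}\le\sqrt{D(R)}+4\varepsilon.$$
Every member of $\mathcal S_t$ is feasible for (1), and all members of $\mathcal S$ agree outside the tiles. By Lemma B.4,
$$\|z-Y\|\le\operatorname{dist}(Y,\mathcal S_t)\le\|Y-X\|+\operatorname{dist}(X,\mathcal S_t).$$
Finally, $\|\hat x-z\|=o(1)$ uniformly. This proves part 2 with $5\varepsilon$ in place of $\varepsilon$, which suffices. ∎

### B.3 Proofs of Theorem 4.3 and Corollary 4.4

The hypothesis $D<D(R)$ forces $R<\infty$. By continuity, choose
$$R<R_1<R_2,\qquad D<D_0<D_1<D(R_2).$$
Put $\ell=\lceil\sqrt{(\log n)/R_1}\rceil$. Then $\ell\le r$ for large $m$.

*Discarding predictable patches.* In $[0,1]^{\ell\times\ell}$, repeatedly choose a closed ball of radius $\sqrt{D_1}$ whose part not yet covered has $\mu_\ell$-mass greater than $e^{-R_2\ell^2}$. This stops after at most $e^{R_2\ell^2}$ choices. Let $E$ be the union of the chosen balls. For every patch $y$,
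$$\mu_\ell\{x\notin E:\|x-y\|^2\le D_1\}\le e^{-R_2\ell^2}.\tag{3}$$

We claim that $\mu_\ell(E)\to0$. Suppose that $E$ is nonempty, and consider the distance to the set of centers, which is a 1-Lipschitz function. By Definition 2.4, its root mean square under $\mu_\ell$ is at least $\sqrt{D(R_2)}$. On $E$ it is at most $\sqrt{D_1}$. Hence
$$W_2\big(\mu_\ell(\cdot\mid E),\mu_\ell\big)\ge\sqrt{D(R_2)}-\sqrt{D_1}>0.$$
Lemma B.1, applied to $U=\mathbf 1_E$, proves the claim.

*The scheme.* Let $J$ be a constant, chosen below. The key consists of independent latent fields $Z^1,\dots,Z^J$. Let $P_j\sim\mu_\ell$ be the patch generated by $Z^j$ on $\{1,\dots,\ell\}^2$.

Given $X$, sample a latent field $Z$ from its conditional law. At generation time, the actual latent can be used. Lay out a grid of $\lfloor m/\ell\rfloor^2$ blocks of side $\ell$, and choose $J$ distinct blocks uniformly. Overwrite $Z$ on the $j$-th chosen block with the restriction of $Z^j$ to $\{1,\dots,\ell\}^2$. Generate $X_w$ from the resulting field.

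The detector accepts if some $\ell\times\ell$ patch of its input is within squared distance $D_1$ of some $P_j\notin E$. It is $r$-local because $\ell\le r\le m$.

*Distribution and invisibility.* For every choice of blocks, the modified field is i.i.d. with the original law. Thus $X_w\sim\mu_m$, and $X_w$ is independent of that choice. Comparing $g$ with $g_w$ gives
$$\mathbb E\|X_w-X\|^2\le6\rho_w+\frac{3J(\ell+2w)^2}{n},\qquad\mathbb E\big\|(X_w)_{\text{block }j}-P_j\big\|^2\le6\rho_w+\frac{12w}{\ell}.\tag{4}$$
Letting $m\to\infty$ and then $w\to\infty$ shows that both left sides vanish. If $g$ has range $w$, at most $J(\ell+2w)^2=O(\log n)$ pixels change.

*False positives.* By (3), a fixed image is accepted with probability at most $Jne^{-R_2\ell^2}\le Jn^{1-R_2/R_1}$.

*Robustness.* Call a block *intact* if the squared distance between $\hat X$ and $X_w$ on it is at most $D_0$. The blocks cover a $1-o(1)$ fraction of the image. So if $\|\hat X-X_w\|^2\le D$ and $m$ is large, at least a fraction $f=(1-D/D_0)/2$ of them are intact.

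The chosen blocks are independent of $(X_w,\hat X)$. The probability that the distortion is at most $D$ and none of them is intact is therefore at most $(1-f)^J$. Choose $J$ to make this at most $\beta/2$.

By the claim and (4), with probability $1-o(1)$ every $P_j$ lies outside $E$ and within distance $\sqrt{D_1}-\sqrt{D_0}$ of its block in $X_w$. On this event, one intact chosen block triggers detection. The $o(1)$ term does not depend on the attack. ∎

*Proof of Corollary 4.4.* Theorem 4.1 gives the upper bound for all three classes. Suppose that some sequence of attacks achieves a value $D'<D(R)$. Choose $D'<D<D(R)$ and $0<\beta<1-D'/D$, and take the scheme of Theorem 4.3, which belongs to all three classes. By Markov's inequality, the attacks evade it at distortion $D$ with probability at least $1-D'/D-o(1)$. This exceeds $\beta$ for large $m$, a contradiction. ∎

### B.4 Proof of Theorem 5.1

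For a fixed $y$ and $0\le\lambda\le1$, each cell contributes a factor of at most $1+\eta(\cosh\lambda-1)\le e^{\eta\lambda^2}$ to the moment generating function of the detector's sum. Taking $\lambda=\gamma/2$ bounds the false positive rate by $e^{-\gamma^2\eta L/4}=e^{-2\theta n}$. Chernoff's bound gives $\Pr[|B|>2\eta L]\le e^{-\eta L/3}$.

Let $\mathcal F$ be the failure event in the theorem. First suppose that $X\sim Q$. Given $B$, the joint probability of $X_w=y$ and the values $(u_c,s_c)_{c\in B}$ is
$$Q(y)\prod_{c\in B}\frac{1+s_c(e_c)_{u_c}}{2k^2},\tag{5}$$
where each $e_c$ is a function of $(B,y)$. Each factor sums to one over $(u_c,s_c)$. So $X_w$ has law $Q$ given $B$, and $B$ is independent of $(X_w,\hat X)$. Put $d_c=\|\hat X_c-(X_w)_c\|^2\in[0,1]$. We use three deviation bounds.

First, condition on $(B,X_w,\hat X)$. By (5), the variables $s_c\hat X_{u_c}\in[-1,1]$, for $c\in B$, are independent with means $\langle e_c,\hat X_c\rangle$. When $|B|\le2\eta L$, Hoeffding's inequality shows that, except with probability $e^{-2\theta n}$,
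$$\sum_{c\in B}s_c\hat X_{u_c}\ge\sum_{c\in B}\langle e_c,\hat X_c\rangle-\gamma\eta L.$$

Second, condition on $B$ and the unmasked cells, and reveal the masked cells of $X_w$ in order. The terms $\langle e_c,a_c\rangle$ are martingale differences bounded by one. When $|B|\le2\eta L$, Azuma's inequality shows that, except with probability $e^{-2\theta n}$,
$$\sum_{c\in B}\langle e_c,a_c\rangle\ge-\gamma\eta L.$$

Third, condition on $(X_w,\hat X)$. The mask indicators remain independent, and
$$\mathbb E\,e^{\gamma(\mathbf 1_{c\in B}-\eta)d_c}\le\exp\big(\eta(e^{\gamma d_c}-1-\gamma d_c)\big)\le e^{\eta\gamma^2}.$$
Hence, except with probability $e^{-\gamma^2\eta L}$,
$$\sum_{c\in B}d_c\le\eta L\big(\|\hat X-X_w\|^2+2\gamma\big).$$

Writing $\hat X_c=a_c+e_c+(\hat X_c-(X_w)_c)$ gives
$$\langle e_c,\hat X_c\rangle\ge\langle e_c,a_c\rangle+\tfrac12\|e_c\|^2-\tfrac12d_c.$$
When all three bounds hold, the detector's sum is therefore at least
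$$\eta L\Big(\tfrac12\big(V-\|\hat X-X_w\|^2\big)-3\gamma\Big).$$
This is at least $\gamma\eta L$ whenever $\|\hat X-X_w\|^2\le V-8\gamma$. Including the event $|B|>2\eta L$, we obtain
$$\sum_xQ(x)\Pr[\mathcal F\mid X=x]\le4e^{-2\theta n}.\tag{6}$$

For a fixed attack, the conditional probabilities in (6) do not depend on the law of $X$. Under $P$, the images with $P(x)\le e^{\theta n}Q(x)$ therefore contribute at most $4e^{-\theta n}$. The other images contribute at most their total mass. ∎

### B.5 Proof of Theorem 5.2

*The scheme.* Let $K$ be the largest power of two with $|A|^{K^2}\le\sqrt n$. For a power of two $j\le K$, let $\tau_j$ be the empirical distribution of the blocks in the $j\times j$ grid partition of the input. Put $\hat h_j=H(\tau_j)/j^2$. Let $Q$ be the model under which the $K\times K$ blocks are independent with law $\tau_K$.

For every power of two $k\le K$, prepare an independent key for the scheme of Section 5.1 with $\gamma=1/k$. Let $\bar V_k$ be the expectation of its certificate $V$ given the input. Embed using the least $k$ with $\bar V_k\ge D+9/k$. If there is no such $k$, leave the image unchanged. The detector accepts if any of the tests accepts. Claims 1 and 2 follow from Theorem 5.1, because $K^2=O(\log n)$ and neither the masks nor the tests depend on $Q$.

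The $K\times K$ blocks are processed independently. Hence $\bar V_k$ depends only on $\tau_K$, and it equals the mean of $V$ for an input drawn from $Q$. Explicitly, draw $\xi\sim\tau_K$, mask a uniform cell $c$ of $\xi$, and mask each other cell with probability $\eta$. Let $U$ record $c$, the mask, the unmasked cells, and the masked cells preceding $c$. By (5),
$$\bar V_k=\mathbb E\|\xi_c-\mathbb E[\xi_c|U]\|^2.\tag{7}$$
There are at most $\sqrt n$ block values and $\sqrt n$ masks of a block, so the scheme runs in polynomial time.

*Step 1: the empirical entropy is nearly the true entropy.* Put $h_\ell=H(\mu_\ell)/\ell^2$ and $h=\lim_\ell h_\ell$. We use the Shannon–McMillan theorem for stationary ergodic fields on a finite alphabet [26], which states that $-n^{-1}\log\mu_m(X)\to h$ in probability.

Let $\zeta$ be a random $j\times j$ array over $A$, and let $U'$ be any finite-valued variable. Let $\omega$ be the $\ell\times\ell$ window of $\zeta$ at an independent uniform position $\pi$. Then
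$$\frac{H(\zeta\mid U')}{j^2}\le\frac{H(\omega\mid U',\pi)}{\ell^2}+\frac{4\ell\log|A|}{j}.\tag{8}$$
To see this, apply subadditivity to each of the $\ell^2$ translates of the grid of side $\ell$, and average. Each translate covers all but at most $4\ell j$ pixels with whole windows. Each of the at most $j^2$ windows belongs to exactly one translate.

If $\zeta\sim\tau_j$, the law of $\omega$ is within total variation $2\ell/j$ of the empirical law of all $\ell\times\ell$ windows of the input. By the ergodic theorem, that empirical law converges to $\mu_\ell$ in probability. Taking $j=K\to\infty$ and $U'$ constant in (8) gives $\hat h_K\le h_\ell+o(1)$ in probability, for every fixed $\ell$.

For the reverse bound, note that $\tau_K$ takes at most $(n+1)^{\sqrt n}=e^{o(n)}$ values. Every image has probability exactly $e^{-n\hat h_K}$ under its own model $Q$. Thus at most $e^{n(h-\varepsilon)+o(n)}$ images have $\hat h_K\le h-\varepsilon$. By Shannon–McMillan, their total $\mu_m$-mass vanishes. Consequently,
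$$\hat h_K\to h,\qquad\frac1n\log\frac{\mu_m(X)}{Q(X)}\to0\quad\text{in probability}.\tag{9}$$

*Step 2: the chosen cell size stays bounded.* Fix $D<D'<v(\mu)$. By the definition of $v$, there are $\delta>0$ and arbitrarily large $\ell$ such that information at most $5\delta\ell^2$ about a sample of $\mu_\ell$ leaves prediction error at least $D'$. Fix such an $\ell$ with $h_\ell\le h+\eta\delta/2$.

Let $k$ be a sufficiently large fixed power of two. By (8), (9) and continuity of entropy, the following hold with probability tending to one:

- $\hat h_k\le h+\eta\delta$ and $\hat h_K\ge h-\eta\delta$;
- a random $\ell\times\ell$ window of a sample of $\tau_k$ has law within total variation $3\ell/k$ of $\mu_\ell$.

Fix an input with these properties. For a fixed mask $B$ of $\xi$, the chain rule and subadditivity give
$$\sum_{c\in B}H(\xi_c\mid\text{unmasked cells, earlier masked cells})\ge H(\xi)-\sum_{c\notin B}H(\xi_c).$$
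Average over $B$. By concavity, the mean entropy of a cell is at most $k^2\hat h_k$. For the random cell in (7), it follows that
$$\frac{H(\xi_c\mid U)}{k^2}\ge\frac{\hat h_K-(1-\eta)\hat h_k}{\eta}\ge h-2\delta.$$

Let $\omega$ be a random $\ell\times\ell$ window of $\xi_c\sim\tau_k$, at position $\pi$. For large $k$, (8) gives $H(\omega\mid U,\pi)\ge(h-3\delta)\ell^2$. Couple $\omega$ with $\omega'\sim\mu_\ell$ so that they differ with probability at most $3\ell/k$. For large $k$, Fano's inequality gives $H(\omega\mid\omega')\le\delta\ell^2$. Therefore
$$H(\omega'\mid U,\pi)\ge(h-4\delta)\ell^2,\qquad I(\omega';U,\pi)\le5\delta\ell^2.$$

So every predictor of $\omega'$ from $(U,\pi)$ has error at least $D'$. By (7), the window of $\mathbb E[\xi_c|U]$ at $\pi$ is such a predictor, with error at most
$$\Big(\frac{k}{k-\ell+1}\Big)^2\bar V_k+\frac{3\ell}{k}.$$
Hence $\bar V_k\ge D'-O(\ell/k)\ge D+9/k$ for a large enough constant $k=k_0$. With probability tending to one, the embedder therefore selects some $k\le k_0$.

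*Step 3: robustness.* Given the input, $V$ is an average of $n/K^2$ independent terms in $[0,1/\eta]$. So, with probability tending to one, the selected $k$ satisfies $V\ge\bar V_k-1/k\ge D+8/k$. On this event, evasion at distortion $D$ implies the failure event $\mathcal F$ of Appendix B.4.

Put $\theta_0=\eta/(8k_0^4)$. By (9), we may discard the inputs with $\mu_m(x)>e^{\theta_0n}Q(x)$, since their total mass vanishes. Now fix a value of $\tau_K$ for which the selected $k$ is at most $k_0$. On inputs with this value, the embedder is that of Section 5.1 with fixed $Q$ and $k$. By (6), the remaining such inputs contribute at most $e^{\theta_0n}\cdot4e^{-2\theta_0n}$ to the probability of $\mathcal F$.

Summing over the $e^{o(n)}$ values of $\tau_K$ bounds the evasion probability by $4e^{-\theta_0n+o(n)}+o(1)$. None of these bounds depends on the attack. ∎
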